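\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On stable cooperation among firms with linear technologies and a
sufficient common-pool resource: a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of a theorem of Guti\'{e}rrez,
Llorca, S\'{a}nchez-Soriano and Mosquera: if firms with a common linear
technology buy a limited external resource, and the supply covers the demand
of the grand coalition, then their joint profit has a stable allocation. We
take the allocation that minimizes the sum of the squared shortfalls of the
coalitions. If any shortfall remained, the shortfalls would provide the
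weights of a production plan better than the optimal one. No duality,
separation or core existence theorem is used. The same argument recovers the
sufficient conditions of those authors for the case of a scarce resource.

\bigskip
\noindent \textbf{Keywords:} core, linear production situations, common-pool
resource, least squares.
\end{abstract}

\section{Introduction}

In this paper we revisit the linear production situations with a common-pool
resource ($LPP$ situations) of Guti\'{e}rrez et al.\ (2016). Several
producers share a linear technology and may pool what they own. They must
also buy one further input, such as water or emission quotas, from a manager
who has only $r$ units. We ask how little is needed to prove that their joint
profit can be divided so that no group prefers to work on its own.

The main theorem of Guti\'{e}rrez et al.\ (2016, Theorem 18) states that such
a division exists whenever the demand $d_{N}$ of the grand coalition is at
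most $r$. This is so even in the optimistic game, where each coalition
expects to be served first. For $d_{N}>r$ they give sufficient conditions
(Theorems 13 and 23). A supply chain version of the model appears in
Guti\'{e}rrez et al.\ (2019); our numbering and comparisons refer to the 2016
paper.

Their proof follows Owen (1975), who obtains core allocations of linear
production games from optimal dual prices. They add a redundant constraint to
the program of each coalition, dualize, select a dual optimum for the grand
coalition whose new multiplier vanishes, and compare it with the dual optima
of the other coalitions. Duality is also the tool of Granot (1986) for non
additive endowments and of Mart\'{\i}nez-Ant\'{o}n and Puerto (2026) for
conic technologies. There are two other standard routes. One can subtract the
cost of the common-pool resource from the prices and quote Owen's theorem.
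Or one can average the plans of the coalitions with balanced weights, as
Shapley and Shubik (1969) do for markets, and quote the theorem of Bondareva
(1963) and Shapley (1967). On all of these routes the existence of the
allocation comes from the quoted theorem, and so from linear programming
duality or a separation argument.

This paper obtains the allocation directly, as the minimizer of the sum of
the squared shortfalls of the coalitions. The proof needs no lemmas. It uses
only that a continuous function attains its minimum on a compact set and that
a derivative vanishes at a minimum. When $d_{N}\leq r$ it applies whatever
amounts the proper coalitions expect to receive. When $d_{N}>r$ and the game
formed by these expected amounts has a non empty core, a few more lines show
that the minimizer is again stable. All four existence theorems of
Guti\'{e}rrez et al.\ (2016) follow.

The results are theirs, and the ingredients of our proof have precedents.
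Balanced weights and the averaging of plans come from the papers just cited.
Least squares is a known way to prove theorems of the alternative; see Dax
(1997) and Contesse et al.\ (2017). Ruiz et al.\ (1996) apply least squares
to the excesses of a game, without taking positive parts, and obtain an
allocation at which all players have the same total excess. Gemp et al.\
(2024) use squared shortfalls to compute approximate core allocations, and
Garc\'{\i}a-Segador et al.\ (2026) study the related problem of the closest
game with a non empty core. Our contribution is to combine these ideas into a
short and complete existence proof.

Section 2 fixes the game theoretic notation and Section 3 describes the
model. In Section 4 we give the proof and apply it to the optimistic and
pessimistic games. Section 5 compares it with the dual approach.

\section{Preliminaries}

Let $N=\{1,\ldots ,n\}$. A coalition is a non empty subset of $N$, and
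$\sum_{S}$ denotes a sum over all coalitions. We write
$u(S)=\sum_{i\in S}u_{i}$ for $u\in \mathbb{R}^{N}$, and
$t_{+}=\max \{t,0\}$. A $TU$-game $(N,v)$ is given by a function
$v:2^{N}\rightarrow \mathbb{R}$ with $v(\varnothing )=0$, and its core is
\begin{equation*}
C(v)=\{u\in \mathbb{R}^{N}:u(N)=v(N)\text{ and }u(S)\geq v(S)
\text{ for all }S\}.
\end{equation*}

The following notions are needed only for Corollary \ref{cor:pf}. A game in
partition function form specifies a worth $V(S|P)$ for each partition $P$ of
$N$ and each $S\in P$. A vector $u$ is feasible if, for some $P$, it
satisfies $u(S)\leq V(S|P)$ for all $S\in P$. A vector $u^{\prime }$
dominates $u$ if there is a coalition $S$ such that $u_{i}^{\prime }>u_{i}$
for all $i\in S$ and $u^{\prime }(S)\leq V(S|P)$ for every $P$ containing
$S$. The core $C(V)$ consists of the feasible vectors that no feasible vector
dominates. Replacing ``every $P$'' by ``some $P$'' gives the core
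$\overline{C}(V)\subseteq C(V)$.

\section{Linear production situations with a common-pool resource}

In an $LPP$ situation $(A,B,p,r,c)$ the producers in $N$ make $g$ goods from
$q$ private resources and one common-pool resource. The data are as follows.

\begin{itemize}
\item Column $b^{i}\in \mathbb{R}_{+}^{q}$ of $B$ is the endowment of
producer $i$, and $b^{S}=\sum_{i\in S}b^{i}$.

\item The manager has $r\geq 0$ units of the common-pool resource and sells
them at the unit price $c\geq 0$.

\item Column $j$ of the nonnegative $(q+1)\times g$ matrix $A$ lists the
inputs for one unit of good $j$. The last row, which corresponds to the
common-pool resource, is strictly positive, and so is at least one other row.

\item Good $j$ sells at a price $p_{j}>c\,a_{(q+1)j}$.
\end{itemize}

A \emph{plan} for a coalition $S$ is a pair $(x;z)\in \mathbb{R}_{+}^{g+1}$,
consisting of outputs $x$ and a purchase $z$, such that
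\begin{equation}
Ax\leq \binom{b^{S}}{z}.  \label{plan}
\end{equation}
Its \emph{profit} is $p\cdot x-cz$. Note that $z\leq r$ is not part of this
definition. Let $value(S;z)$ be the largest profit of a plan for $S$ with
purchase $z$. The \emph{demand} $d_{S}$ is the least $z$ that maximizes
$value(S;z)$. Thus $value(S;d_{S})$ is the largest profit of any plan for
$S$.

These quantities are well defined. The outputs allowed by $b^{S}$ form a
compact set containing $0$, and reducing $z$ to the amount actually consumed
never lowers the profit.

\section{The common-pool resource game}

The worth of a coalition depends on the amount that it expects to obtain from
the manager.

\begin{definition}
A common-pool resource game for an $LPP$ situation is a nonnegative $TU$-game
$(N,R)$ with $R(N)=\min \{d_{N},r\}$. The associated $LPP$ game $(N,v^{R})$
is given by $v^{R}(S)=value(S;R(S))$.
\end{definition}

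Guti\'{e}rrez et al.\ (2016) take $R$ between the pessimistic and optimistic
games recalled below, both of which assign $\min \{d_{N},r\}$ to $N$. Our
definition therefore includes all their games, and the next result contains
their Theorem 18 and Remark 20.

\begin{theorem}
\label{main}Let $(A,B,p,r,c)$ be an $LPP$ situation and $(N,R)$ any
common-pool resource game for it. If $d_{N}\leq r$, then
$C(v^{R})\neq \varnothing $.
\end{theorem}

\noindent \textbf{Proof. }Write $v=v^{R}$. Among the vectors with
$u(N)=v(N)$, choose $u$ to minimize
\begin{equation*}
\Phi (u)=\sum_{S}\bigl(v(S)-u(S)\bigr)_{+}^{2}.
\end{equation*}
The minimum exists by compactness: a bound on $\Phi $ bounds each $u_{i}$
from below, through the term $S=\{i\}$, and then from above, because $u(N)$
is fixed. Let $e_{S}=(v(S)-u(S))_{+}$ be the shortfall of $S$. Since
$t_{+}^{2}$ has derivative $2t_{+}$, we have
$\partial \Phi /\partial u_{i}=-2\sum_{S\ni i}e_{S}$. No transfer between two
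producers lowers $\Phi $, so the sum $\lambda =\sum_{S\ni i}e_{S}$ is the
same for every $i$.

Suppose that $u\notin C(v)$. Then $\lambda >0$, and the weights
$w_{S}=e_{S}/\lambda $ satisfy $\sum_{S\ni i}w_{S}=1$ for every $i$. Hence
$\sum_{S}w_{S}b^{S}=b^{N}$ and $\sum_{S}w_{S}u(S)=u(N)$. Take for each $S$ a
plan $(x^{S};R(S))$ with profit $v(S)$. Adding the inequalities (\ref{plan})
with these weights shows that
\begin{equation}
(\bar{x};\bar{z})=\sum_{S}w_{S}\,(x^{S};R(S))  \label{mix}
\end{equation}
is a plan for $N$. As $w_{S}>0$ exactly when $v(S)>u(S)$, its profit is
\begin{equation}
\sum_{S}w_{S}v(S)>\sum_{S}w_{S}u(S)=v(N).  \label{gain}
\end{equation}
But $d_{N}\leq r$ gives $v(N)=value(N;d_{N})$, the largest profit of any plan
for $N$. This contradiction proves that $u\in C(v)$.\hfill
$\blacksquare $\bigskip

The hypothesis $d_{N}\leq r$ was used only after (\ref{gain}). A different
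last step gives Theorem 13 of Guti\'{e}rrez et al.\ (2016).

\begin{theorem}
\label{scarce}Let $(A,B,p,r,c)$ be an $LPP$ situation and $(N,R)$ a
common-pool resource game for it. If $d_{N}>r$ and $C(R)\neq \varnothing $,
then $C(v^{R})\neq \varnothing $.
\end{theorem}

\noindent \textbf{Proof. }If the minimizer $u$ is not in $C(v^{R})$, then, as
above, (\ref{mix}) is a plan for $N$ with profit greater than
$v^{R}(N)=value(N;r)$. For $h\in C(R)$ we have
\begin{equation*}
\bar{z}=\sum_{S}w_{S}R(S)\leq \sum_{S}w_{S}h(S)=h(N)=r<d_{N}.
\end{equation*}
Join $(\bar{x};\bar{z})$ by a segment to a most profitable plan
$(x^{\ast };d_{N})$ for $N$. Every point of this segment is a plan for $N$
with profit greater than $value(N;r)$, and one of them has purchase exactly
$r$. This contradicts the definition of $value(N;r)$.\hfill
$\blacksquare $\bigskip

The next example shows what the construction does when neither theorem
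applies.

\begin{example}
Three producers own one unit each of a single private resource. One unit of
the only good requires one unit of this resource and one of the common-pool
resource. Let $p=2$, $c=1$, $r=2$ and $R(S)=\min \{|S|,2\}$. Then $d_{S}=|S|$
and $v^{R}=R$. By convexity and symmetry, $\Phi $ is minimized at
$u=(2/3,2/3,2/3)$. The shortfalls are $1/3$ for singletons and $2/3$ for
pairs, so the minimum is positive and the core is empty. The weights are
$1/5$ and $2/5$, and (\ref{mix}) is the plan $(3;3)$, with profit
$3>v^{R}(N)=2$. There is no contradiction, because this profit cannot be
reached with the two units on sale.
\end{example}

\subsection{The optimistic approach}

The optimistic game $v^{opt}$ is the $LPP$ game associated with
$R^{opt}(S)=\min \{d_{S},r\}$. Taking $R=R^{opt}$ in Theorem \ref{main}
gives the main theorem in its original form.

\begin{corollary}
Every $LPP$ situation with $d_{N}\leq r$ satisfies
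$C(v^{opt})\neq \varnothing $.
\end{corollary}

Theorem 8 of Guti\'{e}rrez et al.\ (2016) is the special case in which
$\sum_{S\in P}d_{S}\leq r$ for every partition $P$, so that
$v^{opt}(S)=value(S;d_{S})$ for all $S$.

Their Corollary 19 concerns games in partition function form. Suppose that
the manager assigns $z_{S}(P)\geq 0$ to $S$ when $P$ is formed, and that the
grand coalition receives $z_{N}(\{N\})=\min \{d_{N},r\}$. Put
$V(S|P)=value(S;z_{S}(P))$.

\begin{corollary}
\label{cor:pf}If $d_{N}\leq r$, then $\overline{C}(V)$ and $C(V)$ are non
empty for every such assignment.
\end{corollary}

\noindent \textbf{Proof. }For each $S$ let $R(S)=z_{S}(P)$, where $P$
maximizes $V(S|P)$ among the partitions containing $S$. Theorem \ref{main}
gives a vector $u$ with $u(N)=V(N|\{N\})$ and $u(S)\geq V(S|P)$ whenever
$S\in P$. So $u$ is feasible. If $u_{i}^{\prime }>u_{i}$ for all $i\in S$,
then $u^{\prime }(S)>V(S|P)$ for every $P$ containing $S$. Hence
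$u\in \overline{C}(V)\subseteq C(V)$.\hfill $\blacksquare $

\subsection{The pessimistic approach}

The pessimistic game $v^{pes}$ is the $LPP$ game associated with
\begin{equation*}
R^{pes}(S)=\min \Bigl\{d_{S},\ \min_{P\ni S}\Bigl(r-\sum_{T\in P,\,T\neq
S}d_{T}\Bigr)_{+}\Bigr\}.
\end{equation*}
Theorem 23 of Guti\'{e}rrez et al.\ (2016) reduces to Theorem \ref{scarce}
as in their paper. Proportional division can replace their appeal to
bankruptcy games.

\begin{corollary}
Every $LPP$ situation with $d_{N}>r$ and $\sum_{i\in N}d_{\{i\}}\geq r$
satisfies $C(v^{pes})\neq \varnothing $.
\end{corollary}

\noindent \textbf{Proof. }Let $h_{i}=\theta d_{\{i\}}$, with
$\theta \in \lbrack 0,1]$ chosen so that $h(N)=r=R^{pes}(N)$. Since
$h(S)=r-h(N\setminus S)$ and $h(S)\geq 0$,
\begin{equation*}
h(S)\geq \Bigl(r-\sum_{i\notin S}d_{\{i\}}\Bigr)_{+}\geq R^{pes}(S),
\end{equation*}
where the second inequality uses the partition in which all outsiders stand
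alone. Thus $h\in C(R^{pes})$ and Theorem \ref{scarce} applies.\hfill
$\blacksquare $

\section{Concluding remarks}

Stability for $d_{N}\leq r$ rests on two observations. At the least squares
allocation, the shortfalls of the coalitions containing a given producer add
up to the same amount for every producer. If this amount were positive, the
dissatisfied coalitions could run their plans side by side, at levels
proportional to their shortfalls, and earn more than the maximum.

The first observation amounts to the non trivial half of the
Bondareva--Shapley theorem, and it is proved above in a few lines. The
singleton coalitions are what make this so quick. They give compactness at
once, so we never need the closedness of finitely generated cones, which is
the delicate step in the geometric proof of Farkas' lemma and of duality (see
Kager, 2022). The auxiliary and dual programs also disappear. So do the two
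facts about multipliers that the original proofs require: that one can be
taken to be zero when $d_{N}\leq r$, and that another exceeds $c$ when
$d_{N}>r$.

The dual argument is also brief once strong duality is granted; the gain here
is that no theorem of that kind has to be granted. For computation the dual
approach keeps its advantage, since it yields resource prices from one small
linear program, whereas $\Phi $ has a term for every coalition.

\end{document}
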